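\documentclass[12pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\supp}{Supp}

\begin{document}

\title{Two Sample Unconditional Quantile Effect:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Inoue, Li and Xu (2021) that identifies \textit{unconditional quantile effects} (UQE) when the outcome and a continuous covariate are recorded in different samples. The proof applies one elementary inversion lemma twice, first to the covariate and then to the outcome. It uses no Hadamard derivative, and it does not rely on compact support or a continuous density for the covariate. The original argument uses regularity conditions that its statement omits. We make them explicit, give a primitive alternative, and show by example that the statement is false without some such condition. Our result covers every model in which the original argument is valid.
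\end{abstract}

\section{Introduction}

An outcome and the covariate that a policy acts on are often found in different surveys. Earnings may appear in a census, for instance, while work histories are collected only by a small panel drawn from another population. One would still like to know how a quantile of earnings responds when the distribution of experience is moved slightly. This response is the \textit{unconditional quantile effect} (UQE).

\citet[Theorem 2]{ILX}, henceforth ILX, identify the UQE from two such samples, for a \textit{marginal distributional shift} (MDS) and for a \textit{marginal quantile shift} (MQS). Their proof rewrites the counterfactual distribution through a long chain of integrals and differentiates under the integral sign. It then calls on two results in function spaces: Hadamard differentiability of the inverse map \citep[Lemma 3.9.23]{VW}, and Hadamard differentiability of the quantile functional. The first is the reason why their MDS result asks for a compactly supported covariate with a positive continuous density.

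Our main contribution is a proof that needs neither result. The observation behind it is that the covariate distribution never has to be inverted uniformly. It is enough to invert it at the realized value of the covariate, where any absolutely continuous distribution function almost surely has a positive derivative. The displacement of an individual's covariate and the displacement of the outcome quantile then become two instances of one scalar problem, which is solved by checking a sign.

The second contribution concerns the statement. ILX differentiate the counterfactual distribution function at a fixed threshold, but the quantile moves with the policy, and their listed assumptions do not control this movement. In Example \ref{ex.main} all of those assumptions hold, and both effects are three times what the formulas predict. The theorem therefore cannot be proved exactly as printed. We prove all of its conclusions under the regularity that the original argument tacitly uses and, alternatively, under a primitive smoothness condition.

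This paper is part of the literature on unconditional policy effects begun by \citet{FFL}. The closest antecedent of ILX is \citet{Rothe}, who treats the one-sample problem with Hadamard derivatives. Representing a policy by a rank-preserving map of the covariate is his idea, and we use it. \citet{MMS} reach the one-sample formula through the Jacobian of the policy map, a smooth covariate density, and a uniform expansion of the outcome distribution. \citet{WZZ} reach it by combining Hadamard differentiability with the structural derivatives of \citet{HM}. We differentiate neither a density nor the structural function.

Our tools are individually classical. The inversion lemma is a pointwise form of the usual differentiability of quantiles \citep[Lemma 21.3]{vdV}, proved by the device of switching between a quantile and a distribution function, as in \citet{Ghosh}. Conditioning before differentiating a quantile is also familiar in simulation \citep{FHH}. The reweighting and the moment equation that link the two samples are those of ILX, who build on \citet{GPE}. We prove each of these facts in the form we need.

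Section \ref{setup} sets out the model. Section \ref{identification} defines the UQE and states two lemmas, the theorem, and the counterexamples. Section \ref{conclusion} closes the discussion. The proofs are in Appendix \ref{proofs}, and the examples are verified in Appendix \ref{examples}.

\section{Setup}\label{setup}

Let $R=1$ mark the study population and $R=0$ the auxiliary population. The data reveal the law of $(R,RY,(1-R)X,Z)$, where $X\in\X\subset\R$ is the target covariate and $Z=(Z_1,Z_2)$ is recorded in both samples. In the study population,
\[
Y=g_s(X,Z_1,\epsilon)
\]
for an unknown measurable $g_s$ and an unobserved vector $\epsilon$. The outcome in the auxiliary population is unrestricted.

We write $\PP_s$ and $\E_s$ for probability and expectation given $R=1$, and ``almost surely'' refers to $\PP_s$. The distribution functions of $X$ and $Y$ under $\PP_s$ are $F_X$ and $F_Y$, with derivatives $f_X$ and $f_Y$ where these exist. For a distribution function $K$, let $K^{-1}(u):=\inf\{y:K(y)\ge u\}$. Fix $\tau\in(0,1)$ and put $q_\tau:=F_Y^{-1}(\tau)$. Throughout, $F_X$ is absolutely continuous. The rank $U:=F_X(X)$ is then uniform under $\PP_s$, and $X=F_X^{-1}(U)$ almost surely.

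Assumptions \ref{a.data}--\ref{a.density} are the population content of the assumptions with the same numbers in ILX.

\begin{assumption}[Data Structure]\label{a.data}
(a) $Q_0:=\PP(R=1)\in(0,1)$. (b) The law of $Z$ given $R=1$ has a density $\ell$, bounded and bounded away from zero, with respect to its law given $R=0$. (c) The conditional law of $X$ given $Z$ is the same in the two populations.
\end{assumption}

Part (b) is an overlap condition, and part (c) is what ILX call rank similarity across populations. Both $Q_0$ and $\ell$ are features of the observed law.

\section{Identification}\label{identification}

We first define the parameter, then collect what the two samples reveal, and finally compute the effect.

\subsection{Parameter of Interest}

\begin{definition}[Counterfactual Experiment]\label{d.exp}
Let $G_t$ be a distribution on $\X$. An experiment consists of variables $(\widetilde U_t,\widetilde\epsilon_t,\widetilde Z_t,\widetilde R_t)$ with
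\[
(\widetilde\epsilon_t,\widetilde Z_t,\widetilde R_t)\stackrel d=(\epsilon,Z,R),
\qquad
(\widetilde U_t\mid \widetilde Z_{1,t},\widetilde R_t=1)\stackrel d=(U\mid Z_1,R=1).
\]
Its outcome is $g_s(G_t^{-1}(\widetilde U_t),\widetilde Z_{1,t},\widetilde\epsilon_t)$, whose distribution function given $\widetilde R_t=1$ we denote by $F_{Y,t}$.
\end{definition}

\begin{definition}[Unconditional Quantile Effect]
For a given distribution function $G$, consider the paths
\[
\text{MDS: } G_t=F_X+t(G-F_X),
\qquad
\text{MQS: } G_t^{-1}=F_X^{-1}+t(G^{-1}-F_X^{-1}).
\]
With $j=p$ for MDS and $j=q$ for MQS,
\[
UQE_j(\tau,G):=\lim_{t\downarrow0}\frac{F_{Y,t}^{-1}(\tau)-q_\tau}{t}.
\]
\end{definition}

\subsection{Identification of $\Lambda$ and Its Derivative}

Let $\Lambda(x,z_1):=\PP_s(Y\le q_\tau\mid X=x,Z_1=z_1)$, let $\Lambda_x$ be its derivative in $x$, and consider the following equation in an unknown function $\lambda$:
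\begin{equation}\label{eq.moment}
\PP(Y\le q_\tau\mid Z,R=1)=\E[\lambda(X,Z_1)\mid Z,R=0].
\end{equation}

\begin{assumption}\label{a.excl}
$\epsilon\indep Z_2\mid X,Z_1,R=1$.
\end{assumption}

\begin{assumption}\label{a.unique}
The solution of \eqref{eq.moment} is almost surely unique.
\end{assumption}

The first assumption excludes $Z_2$ from the outcome equation, and the second asks that $Z_2$ be informative about $X$. The formulas to come involve $\Lambda_x$, so we also need to say when that symbol has a meaning. We call $\Lambda_x$ \textit{well defined} if, almost surely, $\Lambda(\cdot,Z_1)$ is differentiable at $X$ and $X$ is not an isolated point of its conditional support given $Z_1$.

\begin{lemma}\label{l.data}
Under Assumption \ref{a.data}, every $\PP_s$-integrable $\varphi(X,Z)$ satisfies
\begin{equation}\label{eq.weight}
\E_s[\varphi(X,Z)]=\frac{\E[(1-R)\ell(Z)\varphi(X,Z)]}{1-Q_0}.
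\end{equation}
Under Assumptions \ref{a.data}--\ref{a.unique}, $\Lambda$ is identified almost surely, and so is $\Lambda_x$ if it is well defined.
\end{lemma}

\subsection{Identification with Continuously Distributed $X$}

The remaining assumptions of ILX are the following.

\begin{assumption}\label{a.exog}
(a) $\epsilon\indep U\mid Z_1,R=1$, and $\widetilde\epsilon_t\indep\widetilde U_t\mid\widetilde Z_{1,t},\widetilde R_t=1$ for all small $t$. (b) Almost surely, $\supp(G)$ lies in the support of $X$ given $Z$ and $R=1$.
\end{assumption}

\begin{assumption}\label{a.density}
Near $q_\tau$, $F_Y$ has a continuous and positive derivative $f_Y$.
\end{assumption}

To state the regularity condition, define
\begin{gather*}
H(y,x,z_1):=\PP_s(g_s(x,z_1,\epsilon)\le y\mid Z_1=z_1),
\qquad X_t:=G_t^{-1}(U),\\
\Delta_t(y):=\frac{H(y,X_t,Z_1)-H(y,X,Z_1)}{t}.
\end{gather*}
By Assumption \ref{a.exog}(a), $H$ is a version of the conditional distribution function of $Y$ given $(X,Z_1)$. As in the proof of ILX, we work with this version, so that $\Lambda=H(q_\tau,\cdot,\cdot)$.\footnote{Any other version for which \eqref{eq.law} holds may be used in its place. Every version qualifies when the law of $(X_t,Z_1)$ is absolutely continuous with respect to that of $(X,Z_1)$.}

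\begin{assumption}[Regularity]\label{a.reg}
$\Lambda_x$ is well defined, and at least one of the following holds for the shift under study.
\begin{enumerate}[label=(\alph*)]
\item As $t\downarrow0$, $(F_{Y,t}-F_Y)/t$ converges uniformly near $q_\tau$ to a function that is continuous at $q_\tau$ and takes the value $\E_s[\lim_{t\downarrow0}\Delta_t(q_\tau)]$ there.
\item Almost surely, as $(y,x)\to(q_\tau,X)$,
\[
H(y,x,Z_1)-H(y,X,Z_1)=\Lambda_x(X,Z_1)(x-X)+o(|y-q_\tau|+|x-X|).
\]
Moreover, for each $c\in\R$, one integrable variable bounds $|\Delta_t(q_\tau+ct)|$ for all small $t$.
\end{enumerate}
\end{assumption}

ILX do not list Assumption \ref{a.reg}, but their proof relies on it, with alternative (a). They treat $\Lambda_x$ as determined by $\Lambda$, they differentiate under the integral at $q_\tau$, and they apply the Hadamard chain rule, whose hypothesis is the uniform convergence in (a). We include this alternative so that no case reached by their argument is lost. Alternative (b) assumes no convergence of the counterfactual distributions and can be checked directly; see Remark \ref{r.primitive}.

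Our only tool for differentiating an inverse is the next lemma.

\begin{lemma}[Inversion]\label{l.inv}
Let $K_t$, $t>0$, be distribution functions, and let $u\in(0,1)$, $\alpha>0$ and $a,\beta\in\R$. Suppose that for each fixed $c\in\R$,
\[
K_t(a+ct)=u+t(\alpha c+\beta)+o(t)\qquad\text{as }t\downarrow0.
\]
Then $(K_t^{-1}(u)-a)/t\to-\beta/\alpha$.
\end{lemma}

We can now state the identification theorem.

\begin{theorem}\label{t.main}
Let $F_X$ be absolutely continuous, and let Assumptions \ref{a.data}--\ref{a.reg} hold for the shift $j\in\{p,q\}$. Then $UQE_j(\tau,G)$ exists, is identified, and is given by
\begin{equation}\label{eq.main}
UQE_j(\tau,G)=-\frac{\E[(1-R)\ell(Z)\Lambda_x(X,Z_1)g_j(X)]}{f_Y(q_\tau)(1-Q_0)},
\end{equation}
where
\[
g_q(x):=G^{-1}(F_X(x))-x,
\qquad
g_p(x):=-\frac{G(x)-F_X(x)}{f_X(x)},
\]
and $F_X(x)=\E[(1-R)\ell(Z)1(X\le x)]/(1-Q_0)$, $f_X=F_X'$.
\end{theorem}

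\begin{remark}
The cases $j=q$ and $j=p$ are parts (a) and (b) of Theorem 2 in ILX. Their part (b) assumes in addition that $\X$ is compact and that $f_X$ is continuous and positive on it. Our proof does not use these conditions, although they offer one way to verify the bound in Assumption \ref{a.reg}(b). The distribution $G$ may have atoms.
\end{remark}

\begin{remark}\label{r.primitive}
Suppose that $\X$ is an interval and that, for $y$ near $q_\tau$, $\partial H/\partial x$ is continuous in $(y,x)$ and bounded in absolute value by a constant $C$. The mean value theorem gives the expansion in Assumption \ref{a.reg}(b), together with $|\Delta_t(y)|\le C|X_t-X|/t$. Under MQS this bound equals $C|g_q(X)|$, which is integrable if $F_X$ and $G$ have finite means. Under MDS, the inequalities $G_t(X_t-)\le F_X(X)\le G_t(X_t)$ and $|G_t-F_X|\le t$ give $|F_X(X_t)-F_X(X)|\le t$. The bound is then at most $C/\min_{\X}f_X$ under the additional conditions of ILX. Finally, isolated points do not arise if $X$ is continuously distributed given $Z_1$ or, by Assumption \ref{a.exog}(b), if $G$ and $F_X$ have the same support.
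\end{remark}

Assumption \ref{a.reg} cannot simply be deleted. The first example shows that no amount of smoothness of $\Lambda$ can replace alternatives (a) and (b). The second shows that identification can fail at isolated points. In both, $R$ is a fair coin independent of everything else, the experiments keep $(U,\epsilon,Z,R)$ fixed, and $Z_2=X+N$, where $N$ is standard normal and $N$, $\epsilon$, $(X,Z_1)$ are independent.

\begin{example}[Failure of the Formulas]\label{ex.main}
Let $X$ be uniform on $\X=[-1,1]$, and let $Z_1\in\{0,1\}$ with $\PP(Z_1=1\mid X)=\frac12 1(X>0)$. Let $\epsilon$ and $G$ be uniform on $[0,1]$. With $m(x):=|x|+1(x=0)$, put
\[
g_s(x,0,\epsilon)=2,
\qquad
g_s(x,1,\epsilon)=
\begin{cases}
-m(x),&\epsilon\le(1+x)/2,\\
\phantom{-}m(x),&\text{otherwise},
\end{cases}
\]
and take $\tau=3/16$. Every listed hypothesis of Theorem 2 in ILX holds, and $\Lambda(x,z_1)=z_1(1+x)/2$ is linear in $x$. Formula \eqref{eq.main} gives $-1/4$ for MQS and $-1/2$ for MDS. The true effects are $-3/4$ and $-3/2$.
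\end{example}

\begin{example}[Isolated Points]\label{ex.iso}
Let $Z_1$ be uniform on $[0,1]$. Given $Z_1$, let $X=Z_1$ with probability $1/2$, and let $X$ be uniform on $[2,3]$ otherwise. Take $\X=[0,3]$, $G$ uniform on $[2,3]$, $\epsilon$ standard normal, and $g_s(x,z_1,\epsilon)=\epsilon+b(x-z_1)1(x<2)$. Assumptions \ref{a.data}--\ref{a.density} hold and the observed law does not depend on $b$, yet $UQE_q=7b/8$.
\end{example}

\section{Concluding Remarks}\label{conclusion}

The two-sample UQE formula follows from two scalar inversions carried out within the study population. The auxiliary sample enters only at the end, through a change of measure. As ILX emphasize, the conditional distribution of the outcome has to be identified at the single threshold $q_\tau$ only. Example \ref{ex.main} shows that some regularity at neighboring thresholds is needed all the same. We have not revisited their bounds for discrete covariates or their estimation theory.

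\appendix
\part*{\LARGE Appendix}

\section{Proofs of the Results in Section \ref{identification}}\label{proofs}

\noindent\textit{Proof of Lemma \ref{l.data}:}
By Assumption \ref{a.data}, $\ell(Z)$ is the density of the law of $(X,Z)$ given $R=1$ with respect to its law given $R=0$. This is \eqref{eq.weight}.

Assumption \ref{a.excl} gives $\PP_s(Y\le q_\tau\mid X,Z)=\Lambda(X,Z_1)$. Averaging over the common conditional law of $X$ given $Z$ shows that $\Lambda$ solves \eqref{eq.moment}. That equation involves only observed laws, so Assumption \ref{a.unique} identifies $\Lambda$ almost surely.

Two candidates for $\Lambda$ thus agree, given $Z_1$, on a set of full conditional probability. This set is dense in the conditional support. Almost surely it contains $X$ and, since $X$ is not isolated, a sequence of other points tending to $X$. Difference quotients along that sequence show that the two derivatives at $X$ coincide. $\blacksquare$

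\bigskip
\noindent\textit{Proof of Lemma \ref{l.inv}:}
If $c_1<-\beta/\alpha<c_2$, then $K_t(a+c_1t)<u<K_t(a+c_2t)$ for all small $t$. Hence $a+c_1t\le K_t^{-1}(u)\le a+c_2t$. Let $c_1$ and $c_2$ tend to $-\beta/\alpha$. $\blacksquare$

\bigskip
\noindent\textit{Proof of Theorem \ref{t.main}:}
We first show that the covariate moves at rate $g_j$:
\begin{equation}\label{eq.speed}
(X_t-X)/t\to g_j(X)\quad\text{almost surely.}
\end{equation}
Under MQS the two sides are equal by definition. Under MDS, let $x$ be a point at which $G$ is continuous and $f_X(x)$ exists and is positive. Since $F_X$ is absolutely continuous and $G$ has at most countably many jumps, $X$ is almost surely such a point. For each $c$,
\[
G_t(x+ct)=F_X(x)+t\{f_X(x)c+G(x)-F_X(x)\}+o(t),
\]
so Lemma \ref{l.inv}, with $a=x$ and $u=F_X(x)$, gives \eqref{eq.speed}.

We turn to the outcome. By Definition \ref{d.exp} and Assumption \ref{a.exog}(a), the law of $(\widetilde U_t,\widetilde\epsilon_t,\widetilde Z_{1,t})$ given $\widetilde R_t=1$ is that of $(U,\epsilon,Z_1)$ under $\PP_s$: the third coordinates have the same law, and given the third, the first two are independent with matching laws. Integrating out the error gives $F_{Y,t}(y)=\E_s[H(y,X_t,Z_1)]$, and likewise $F_Y(y)=\E_s[H(y,X,Z_1)]$. Thus
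\begin{equation}\label{eq.law}
F_{Y,t}(y)=F_Y(y)+t\,\E_s[\Delta_t(y)].
\end{equation}
For each $c$, we have
\[
\E_s[\Delta_t(q_\tau+ct)]\to d_j:=\E_s[\Lambda_x(X,Z_1)g_j(X)].
\]
Indeed, under Assumption \ref{a.reg}(a) the limit is $\E_s[\lim_t\Delta_t(q_\tau)]$, which is $d_j$ by \eqref{eq.speed} and the chain rule. Under Assumption \ref{a.reg}(b), \eqref{eq.speed} gives $\Delta_t(q_\tau+ct)\to\Lambda_x(X,Z_1)g_j(X)$ almost surely, and dominated convergence applies. Now \eqref{eq.law} and Assumption \ref{a.density} yield
\[
F_{Y,t}(q_\tau+ct)=\tau+t\{f_Y(q_\tau)c+d_j\}+o(t),
\]
so Lemma \ref{l.inv}, with $a=q_\tau$ and $u=\tau$, gives $UQE_j=-d_j/f_Y(q_\tau)$.

Applying \eqref{eq.weight} to $d_j$ and to $F_X(x)=\E_s[1(X\le x)]$ produces the stated formulas. The study sample identifies $q_\tau$ and $f_Y(q_\tau)$, and Lemma \ref{l.data} identifies $\Lambda_x$, so the effect is identified. $\blacksquare$

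\section{Verification of the Examples}\label{examples}

In both examples, Assumptions \ref{a.data}, \ref{a.excl} and \ref{a.exog}(a) hold by construction, with $\ell\equiv1$. The normal density is positive, so $X$ has the same support given $Z$ as given $Z_1$, and Assumption \ref{a.exog}(b) follows. For Assumption \ref{a.unique}, let $\delta(X,Z_1)$ be integrable with $\E[\delta(X,Z_1)\mid Z]=0$. For almost every $z_1$, the finite signed measure $\delta(x,z_1)\,dF_{X|Z_1}(x|z_1)$ has zero convolution with the normal density. The Fourier transform of that density never vanishes, so $\delta=0$ almost surely.

\bigskip
\noindent\textit{Example \ref{ex.main}:}
The event $Z_1=1$ has probability $1/4$, and on it $X$ is uniform on $[0,1]$. Hence $f_Y(y)=(1-y)/8$ on $(-1,1)$. This gives $q_\tau=0$, $f_Y(q_\tau)=1/8$, and Assumption \ref{a.density}. Also, $\X$ is compact and $f_X\equiv1/2$.

For $x>0$ we have $g_q(x)=(1-x)/2$ and $g_p(x)=1-x$. Since $\Lambda_x=z_1/2$, the right side of \eqref{eq.main} is $-\int_0^1g_j(x)\,dx$, which equals $-1/4$ for MQS and $-1/2$ for MDS.

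For $X>0$, direct inversion gives $X_t=X+\sigma(1-X)$, where $\sigma=t/2$ under MQS and $\sigma=t/(1+t)$ under MDS. Given $Z_1=1$, $X_t$ is therefore uniform on $[\sigma,1]$, and
\[
F_{Y,t}(y)=\frac14\int_{-y}^1\frac{1+x}{2(1-\sigma)}\,dx=\frac{4-(1-y)^2}{16(1-\sigma)},
\qquad -1\le y\le-\sigma.
\]
This function is strictly increasing and equals $3/16$ at $y=1-\sqrt{1+3\sigma}$, which lies in $(-1,-\sigma)$ for $0<\sigma<1$. So $F_{Y,t}^{-1}(\tau)=-3\sigma/2+o(\sigma)$, and the effects are $-3/4$ and $-3/2$. The discrepancy arises because the policy empties the interval $(-\sigma,\sigma)$ of outcomes, which $\Lambda$ does not record.

\bigskip
\noindent\textit{Example \ref{ex.iso}:}
Here $Y=\epsilon$ almost surely for every $b$, so Assumption \ref{a.density} holds and the observed law is free of $b$. On $[0,1]$ we have $g_q(x)=2-x/2$. For $t<1/2$, the outcome under MQS is $\epsilon+tbV$, where $V:=(2-X/2)1(X\le1)$ is bounded, is independent of $\epsilon$, and has mean $7/8$. Therefore
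\[
F_{Y,t}(q_\tau+ct)=\E_s[F_Y(q_\tau+t(c-bV))]=\tau+tf_Y(q_\tau)(c-7b/8)+o(t),
\]
and Lemma \ref{l.inv} gives $UQE_q=7b/8$.

\end{document}
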